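\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\pp}{\mathrm{p}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\title{A Direct Proof of the Mappings between\\ Primal and Dual Marginal Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Molkaraie's theorem that the marginals of a normal factor graph and of its dual, each divided by its local factor, are Fourier pairs. The primal and the dual distributions are exhibited as the two marginals of one complex-valued function, and the theorem follows by summing this function over all variables but one. The only fact used is that a nontrivial character of the alphabet sums to zero. Edges and vertices are treated together, for arbitrary graphs, finite abelian alphabets, and complex factors, and the same argument maps joint marginals. We also recover the bounds and the fixed points of the mapping for the Ising and Potts models, and its extension to Gaussian Markov random fields.
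\end{abstract}

\section{Introduction}

A marginal probability that is hard to estimate in one representation of a model may be easy to estimate in another. For a model given by a normal factor graph (NFG), a second representation is the dual NFG, whose local factors are the Fourier transforms of the original ones \citep{Forney01,AM11}. \citet[Propositions 1 and 2]{Mol22}, extending \citet{Mol20}, showed how to carry marginals between the two. At any edge or vertex, the primal marginal divided by the primal factor is the discrete Fourier transform (DFT) of the dual marginal divided by the dual factor. The edge case is proved there, and the vertex case is stated without proof. For a recent application to Gibbs sampling, see \citep{KM26}.

The proofs known to us have two stages. The first is an identity between partition functions. This is either the NFG duality theorem, of which short proofs appear in \citep{FV11,Forney18}, or the Poisson summation formula. The second stage recovers local information from that identity by varying one factor. \citet{Mol22} replaces the factor by a Kronecker delta, dualizes the resulting intermediate NFG, compares the extrinsic messages in the two domains, and applies the duality theorem once more to normalize.

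In Coding Theory, the relation between the extrinsic messages is the dual sum-product update rule \citep{Forney01}, which goes back to the decoder of \citet{HR76}. The shortest derivation that we know is due to \citet[Section V]{Forney09}, who replaces one factor by a vector of indeterminates and applies Poisson summation to the resulting generating function. \citet{KM11} also start from Poisson summation to obtain duality formulas for correlations in binary codes.

In this paper, we remove the second stage. We expand each factor in characters, as is customary in duality transformations \citep{Savit80}, but regard the general term of the expansion as a joint distribution of the primal and the dual variables. The mapping is then the law of total probability, and the normalization is automatic. No duality theorem, modified model, or message vector is needed. The whole argument is about as long as a proof of the identity that the earlier derivations take as their starting point.

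The idea of realizing two models as marginals of one joint weight is borrowed from \citet{ES88}; see \citep{HJK26} for a general treatment of such couplings. Our weight is complex, which does no harm because we only sum it. Models that mix primal and dual variables also appear in \citep{Forney18}, as realizations of the partition function. The mapping and its consequences are due to Molkaraie, and our contribution is the proof.

Sections~\ref{sec:primal} and~\ref{sec:dual} define the two models. Section~\ref{sec:map} contains the theorem and its complete proof. Section~\ref{sec:potts} specializes the mapping to the Ising and Potts models, and Section~\ref{sec:cont} treats Gaussian models.

\section{The Primal Model}
\label{sec:primal}

Consider a finite simple graph $\G=(\VV,\EE)$ with an $|\EE|\times|\VV|$ oriented incidence matrix $\M$, and the alphabet $\calA=\ZZ/q\ZZ$ with $q\ge2$. A configuration $\x\in\calA^{\VV}$ determines the edge variables $\y=\M\x$, so that $y_e$ is the difference of the values at the two ends of $e$. Each vertex carries a factor $\phi_v\colon\calA\to\mathbb{C}$, and each edge carries a factor $\psi_e\colon\calA\to\mathbb{C}$.

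To handle vertices and edges at once, let $\II=\VV\sqcup\EE$ and $\z=(\x,\M\x)\in\calA^{\II}$, and write $f_v=\phi_v$ and $f_e=\psi_e$. The primal NFG represents the function
\begin{equation}
\label{eq:primal}
\pi_\pp(\x)=\frac{1}{Z_\pp}\prod_{v\in\VV}\phi_v(x_v)\prod_{e\in\EE}\psi_e(y_e)
=\frac{1}{Z_\pp}\prod_{k\in\II}f_k(z_k),
\end{equation}
where $Z_\pp=\sum_\x\prod_k f_k(z_k)$ is assumed to be nonzero. For nonnegative factors, $\pi_\pp$ is a probability mass function (PMF). Its marginal at $j\in\II$ is
\[
\pi_{\pp,j}(a)=\sum_{\x\colon z_j=a}\pi_\pp(\x),\qquad a\in\calA.
\]

\section{The Dual Model}
\label{sec:dual}

Let $\omega=\ee^{-2\pi\ii/q}$, and let $\delta(\cdot)$ be one at zero and zero elsewhere. Summing a geometric series gives
\begin{equation}
\label{eq:orth}
\sum_{a\in\calA}\omega^{ab}=q\,\delta(b),\qquad b\in\calA.
\end{equation}
Hence the DFT of a function $f$ on $\calA$ and its inverse are
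\begin{equation}
\label{eq:dft}
\tilde f(b)=\sum_{a\in\calA}f(a)\,\omega^{ab},
\qquad
f(a)=\sum_{b\in\calA}\frac{\tilde f(b)\,\omega^{-ab}}{q}.
\end{equation}

The dual NFG has variables $\tilde\z=(\tilde\x,\tilde\y)\in\calA^{\II}$ and factors $\tilde f_k$. Its valid configurations are those with $\tilde\x+\M^\T\tilde\y=\mathbf{0}$ (see Remark~\ref{rem:sign} for the sign). Accordingly, we set
\begin{equation}
\label{eq:dual}
w_\dd(\tilde\z)=\delta(\tilde\x+\M^\T\tilde\y)\prod_{k\in\II}\tilde f_k(\tilde z_k),
\qquad
Z_\dd=\sum_{\tilde\z}w_\dd(\tilde\z),
\qquad
\pi_\dd=\frac{w_\dd}{Z_\dd}.
\end{equation}
The proof below shows that $Z_\dd\ne0$. The dual marginal at $j\in\II$ is
\[
\pi_{\dd,j}(b)=\sum_{\tilde\z\colon\tilde z_j=b}\pi_\dd(\tilde\z),\qquad b\in\calA.
\]
It is a PMF if the dual factors are nonnegative, and a marginal function in general.

Any finite abelian group $\calA=\prod_r\ZZ/q_r\ZZ$ may serve as the alphabet. In that case, put $q=|\calA|$ and read $\omega^{ab}$ as $\prod_r\ee^{-2\pi\ii a_rb_r/q_r}$. This expression is symmetric, is a character in each of $a$ and $b$, and satisfies~\eqref{eq:orth}. We use no other property of it.

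\section{Marginal Probabilities and the Mapping}
\label{sec:map}

The following statement is Proposition~1 of \citet{Mol22} when $j$ is an edge, and Proposition~2 of that paper when $j$ is a vertex. Its hypothesis says only that the quotients are defined. The factors other than $f_j$, and their transforms, may have zeros.

\begin{proposition}
\label{prop:main}
Let $j\in\II$, and suppose that $f_j$ and $\tilde f_j$ have no zeros. Then
\begin{equation}
\label{eq:main}
\frac{\pi_{\pp,j}(a)}{f_j(a)}=\sum_{b\in\calA}\frac{\pi_{\dd,j}(b)}{\tilde f_j(b)}\,\omega^{ab},
\qquad a\in\calA.
\end{equation}
\end{proposition}

\begin{proof}
For all $\x\in\calA^\VV$ and $\tilde\z\in\calA^\II$, put
\begin{equation}
\label{eq:joint}
P(\x,\tilde\z)=\frac{1}{Z_\pp}\prod_{k\in\II}\frac{\tilde f_k(\tilde z_k)\,\omega^{-z_k\tilde z_k}}{q}.
\end{equation}
By~\eqref{eq:dft}, summing over $\tilde z_k$ turns the $k$-th factor into $f_k(z_k)$. Thus $\sum_{\tilde\z}P(\x,\tilde\z)=\pi_\pp(\x)$, and $P$ sums to one. Since $\y=\M\x$, the powers of $\omega$ in~\eqref{eq:joint} multiply to $\prod_{v}\omega^{-x_v(\tilde\x+\M^\T\tilde\y)_v}$, so~\eqref{eq:orth} gives
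\begin{equation}
\label{eq:second}
\sum_{\x}P(\x,\tilde\z)=\frac{w_\dd(\tilde\z)}{q^{|\EE|}Z_\pp}=\pi_\dd(\tilde\z),
\end{equation}
where the last equality holds because $P$ sums to one. Now fix $\tilde z_j=b$ and sum~\eqref{eq:second} over the other $\tilde z_k$. This restores every factor of $\pi_\pp(\x)$ except the $j$-th, whence
\begin{equation}
\label{eq:total}
\pi_{\dd,j}(b)
=\sum_{\x}\frac{\pi_\pp(\x)}{f_j(z_j)}\cdot\frac{\tilde f_j(b)\,\omega^{-z_jb}}{q}
=\frac{\tilde f_j(b)}{q}\sum_{a\in\calA}\frac{\pi_{\pp,j}(a)}{f_j(a)}\,\omega^{-ab}.
\end{equation}
So $\pi_{\dd,j}/\tilde f_j$ is the inverse DFT of $\pi_{\pp,j}/f_j$, which is~\eqref{eq:main}.
\end{proof}

Three remarks concern the scope of the argument. None is needed for the proof.

\begin{remark}
The last step applies equally to a set $S\subseteq\II$ of indices whose factors have no zeros. Fixing $\tilde z_j=b_j$ for all $j\in S$ relates the joint marginals on $S$ by
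\[
\pi_{\dd,S}(\mathbf{b})=\sum_{\mathbf{a}\in\calA^S}\pi_{\pp,S}(\mathbf{a})\prod_{j\in S}K_j(b_j\mid a_j),
\qquad
K_j(b\mid a)=\frac{\tilde f_j(b)\,\omega^{-ab}}{q\,f_j(a)}.
\]
By~\eqref{eq:dft}, $\sum_bK_j(b\mid a)=1$. If no factor has zeros, the dual model is therefore the output of a memoryless channel with complex transition weights $K_j$, whose input is the primal model. This explains why the mapping is local and does not depend on $\G$.
\end{remark}

\begin{remark}
Equation~\eqref{eq:second} was derived without any hypothesis on $f_j$. It contains the duality theorem for these models, in the form $Z_\dd=q^{|\EE|}Z_\pp$.\footnote{\citet{Mol22} quotes the exponent $|\EE|-|\VV|+1$. For the sums in~\eqref{eq:primal} and~\eqref{eq:dual} it is $|\EE|$. The constant cancels in the mapping.} Indeed, $P$ is, up to scale, the summand of the double sum by which Poisson summation is usually proved. The earlier derivations first collapse this sum to a number and then vary a factor to recover the marginals. We read the marginals off before the sum is collapsed.
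\end{remark}

\begin{remark}
\label{rem:sign}
Let $\G$ be a single edge with $y_e=x_1-x_2$. For $c\in\calA$, take $\phi_1=\delta(\cdot-c)$, $\phi_2=\delta$, and $\psi_e=1+\delta$. Then~\eqref{eq:main} at $e$ reads
\[
\frac{\delta(a-c)}{\psi_e(a)}=\frac{1}{Z_\dd}\sum_{b\in\calA}\omega^{(a-c)b}.
\]
Hence the vanishing of the character sums in~\eqref{eq:orth}, which is the only input to our proof, is itself a special case of the proposition.

The example also determines the sign in~\eqref{eq:dual}. \citet{Mol22} writes $\tilde\x=\M^\T\tilde\y$. With that sign, the right side above would be supported at $a=-c$, so the minus sign is necessary for general factors. It corresponds to the sign inverters in the dualization of \citet{FV11}. If all factors are even, then so are their transforms, and the dual weight is unchanged when $\tilde\x$ or $\tilde\y$ is negated in the factors. The two conventions then give the same marginals at every edge and vertex. This covers all binary models, as well as the Potts, clock, and Gaussian models of \citet{Mol22}.
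\end{remark}

\section{Details of the Mapping for the Ising and Potts Models}
\label{sec:potts}

Multiplying a factor by a nonzero constant changes neither $\pi_\pp$ nor $\pi_\dd$. At an edge $e$ with coupling $J_e$ and inverse temperature $\beta$, we may thus write
\[
\psi_e=1+u\delta,\qquad \tilde\psi_e=u+q\delta.
\]
Here $u=\ee^{\beta J_e}-1$ for the $q$-state Potts model, while $q=2$ and $u=\ee^{2\beta J_e}-1$ for the Ising model. The vertex factors have the same form, with the external field in place of $J_e$. At $b=0$, equation~\eqref{eq:total} becomes
\begin{equation}
\label{eq:affine}
\pi_{\dd,e}(0)=\frac{q+u}{q}\Big(1-\frac{u}{1+u}\,\pi_{\pp,e}(0)\Big).
\end{equation}
This yields the following bounds, which \citet{Mol22} proves in the same way for $q=2$ and states for general $q$.

\begin{proposition}
If all couplings and external fields are nonnegative, then
\[
\pi_{\pp,e}(0)\ge\frac{1+u}{q+u},\qquad
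\pi_{\dd,e}(0)\ge\frac{q+u}{q(1+u)},\qquad
\pi_{\pp,e}(0)\,\pi_{\dd,e}(0)\ge\frac1q.
\]
\end{proposition}

\begin{proof}
The factors in both domains are nonnegative, so both marginals are at most one. For $u>0$, inserting $\pi_{\dd,e}(0)\le1$ in~\eqref{eq:affine} gives the first bound, and inserting $\pi_{\pp,e}(0)\le1$ gives the second. The third is their product. The case $u=0$ follows by continuity.
\end{proof}

\subsection{The Fixed Points}

On the square lattice in zero field, the homogeneous Ising model is critical at $\beta J=\frac12\ln(1+\sqrt2)$ \citep{Onsager44}, and the homogeneous Potts model is critical at $\beta J=\ln(1+\sqrt q)$ \citep{BD12}. Both values correspond to $u=\sqrt q$. We cite them only to identify the point at which the following extrema occur.

\begin{proposition}
Let $u>0$. Among the PMFs on $\calA$ that are constant on the nonzero symbols, the edge mapping has exactly one fixed point $\pi^*$. As $u$ varies, the minimum of $\pi^*(0)$ and the maximum of $\pi^*(t)$, $t\ne0$, are attained exactly at the critical value $u=\sqrt q$.
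\end{proposition}

\begin{proof}
By~\eqref{eq:orth} and~\eqref{eq:dft}, the mapping~\eqref{eq:total} sends such a PMF to a vector that is constant on the nonzero symbols and sums to one. The PMF is therefore fixed if and only if its value at zero is fixed by~\eqref{eq:affine}. Solving this linear equation gives
\[
\pi^*(t)=\frac{1}{2q+u+q/u}\quad(t\ne0),\qquad \pi^*(0)=1-\frac{q-1}{2q+u+q/u}.
\]
Finally, $u+q/u\ge2\sqrt q$, with equality if and only if $u=\sqrt q$.
\end{proof}

\section{Extension to Continuous Models}
\label{sec:cont}

Now let the alphabet be $\R$, and suppose that $\G$ has no isolated vertex. Take $f_k(a)=\exp(-a^2/(2s_k^2))$ with $s_k>0$. The transforms $\tilde f_k(b)=\int f_k(a)\ee^{-\ii ab}\,da$ are again positive Gaussian functions. The primal and dual probability densities are
\[
g_\pp(\x)=\frac{1}{Z_\pp}\prod_{k\in\II}f_k(z_k),
\qquad
g_\dd(\tilde\y)=\frac{1}{Z_\dd}\prod_{k\in\II}\tilde f_k(\tilde z_k),
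\]
where $\y=\M\x$ and $\tilde\x=-\M^\T\tilde\y$. Each $z_j$ and each $\tilde z_j$ is a nonzero linear form, so the marginal densities $g_{\pp,j}$ and $g_{\dd,j}$ exist and are centered Gaussians.

\begin{proposition}
For every $j\in\II$, the function $g_{\pp,j}/f_j$ is the Fourier transform of $g_{\dd,j}/\tilde f_j$.
\end{proposition}

\begin{proof}
To keep all integrals absolutely convergent, we expand only the edge factors:
\[
Q(\x,\tilde\y)=\frac{1}{Z_\pp}\prod_{v\in\VV}\phi_v(x_v)\prod_{e\in\EE}\frac{\tilde\psi_e(\tilde y_e)\,\ee^{\ii y_e\tilde y_e}}{2\pi}.
\]
The modulus of $Q$ is a product of Gaussian functions, one in each variable. Fubini's theorem thus applies, also when one variable is held fixed.

Integration over $\tilde y_e$ turns the $e$-th factor into $\psi_e(y_e)$. Since $\sum_ey_e\tilde y_e=-\sum_vx_v\tilde x_v$, we may instead attach the phases to the vertices. Integration over $x_v$ then turns $\phi_v(x_v)\ee^{-\ii x_v\tilde x_v}$ into $\tilde\phi_v(\tilde x_v)$. As before, $Q$ has integral one, and its two marginals are $g_\pp$ and $g_\dd$. Integrating out all variables except $x_v=a$, or all except $\tilde y_e=b$, gives
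\[
g_{\pp,v}(a)=\phi_v(a)\int\frac{g_{\dd,v}(b)}{\tilde\phi_v(b)}\,\ee^{-\ii ab}\,db,
\qquad
g_{\dd,e}(b)=\frac{\tilde\psi_e(b)}{2\pi}\int\frac{g_{\pp,e}(a)}{\psi_e(a)}\,\ee^{\ii ab}\,da,
\]
with both integrals absolutely convergent. The first identity is the claim at $v$. In the second, $g_{\pp,e}/\psi_e$ has the form $C\ee^{-\lambda a^2}$ and is integrable. Hence $\lambda>0$, and Fourier inversion gives the claim at $e$.
\end{proof}

\section{Conclusion}

We derived the mappings between primal and dual marginals by summing the single function~\eqref{eq:joint} in two orders. The argument covers edges, vertices, and joint marginals at once, and it yields the equality of the partition functions up to scale as a by-product. The weights $K_j$ are in general negative or complex, so they transform marginals and do not by themselves convert samples from one domain into samples from the other.

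\end{document}
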